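# Two Uncertain Coefficients Suffice: Inverse Min-Max Regret Problems with Symmetric Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case inverse robustness problem of Chassein and Goerigk asks for the smallest interval uncertainty set under which a nominal solution is no longer min-max regret optimal. We ask what such a set looks like when the intervals are centered at the nominal costs. For assignment, matching, acyclic shortest path, and all other problems defined by clique constraints, it can be chosen with exactly two uncertain coefficients. This gives a closed formula for its size. In particular, the inverse assignment problem can be solved in cubic time, although the regret problem itself is strongly NP-hard. We also obtain the exact worst-case performance of the midpoint heuristic for every uncertainty size.

For spanning trees, no fixed number of coefficients suffices, and it is NP-hard to decide whether any such set exists. The existence question is also NP-hard for assignments and paths if deviations have a common upper bound.

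## 1 Introduction

Min-max regret is a standard criterion for optimization with uncertain costs (see the survey [ABV09]). Given a combinatorial problem

$$(\mathsf P)\qquad \min\{c^tx : x\in\mathcal X\subseteq\{0,1\}^n\}$$

with optimal value $opt(c)$, one minimizes the largest value of $c^tx-opt(c)$ over an uncertainty set. For interval sets this is NP-hard for assignments [ABV05], as well as for shortest paths and spanning trees [AL04]. Under the Unique Games Conjecture, the assignment case cannot be approximated within a factor below $4/3$ [KZ26]. The usual substitute is an optimal solution $\hat x$ for the midpoint scenario $\hat c$, which is a 2-approximation [KZ06].

Chassein and Goerigk [CG16a] fix $\hat c$ and $\hat x$ and ask how much uncertainty is needed before another solution has smaller regret. Their experiments use the symmetric sets

$$\mathcal U(d)=\prod_{i\in[n]}[\hat c_i-d_i,\hat c_i+d_i],\qquad d\ge 0,\qquad |\mathcal U(d)|=2\sum_{i\in[n]}d_i,$$

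for which $\hat x$ remains a midpoint solution. Write $reg(x,d)=\max_{c\in\mathcal U(d)}(c^tx-opt(c))$. For a margin $\varepsilon>0$, the worst-case inverse problem is

$$WC(\varepsilon)=\min\big\{|\mathcal U(d)| : reg(\hat x,d)\ge reg(x,d)+\varepsilon\text{ for some }x\in\mathcal X\big\},$$

with value $\infty$ if no such $d$ exists. Intervals may contain negative values. The model also allows upper bounds on $d$, which we omit unless they are mentioned. In [CG16a] the problem is solved as a mixed-integer program. To our knowledge, no other method and no complexity result has been published since.

In this paper we ask where the uncertainty in a smallest set is located: *how many coefficients have to be uncertain, and which ones?* For the assignment problem, two edges at a common node suffice. Sort the edges at each node $v$ by the extra nominal cost of forcing them into the assignment, and let $0\le\alpha_v\le\beta_v$ be the three smallest values. We prove that

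$$WC(\varepsilon)=4\varepsilon+\min_v\,(4\alpha_v+2\beta_v).$$

This follows from a theorem for a much larger class of problems, which also determines how far the midpoint solution can be from optimal at each uncertainty size.

The closest earlier results are of two kinds. The midpoint solution is known to be regret optimal for unconstrained problems [CG16b] and for selection with proportional intervals [CG16c], and [CG15] bounds its quality for a given uncertainty set. Classical sensitivity analysis, such as [Vol06], computes the extra costs above to decide when $\hat x$ stays optimal for a perturbed scenario. It does not compare the regret of different solutions.

Section 2 proves the two-coefficient theorem and compares it with the data of [CG16a]. Section 3 gives hardness results for spanning trees and for bounded deviations. Section 4 lists open problems.

## 2 Smallest Symmetric Uncertainty Sets

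### 2.1 General Discussion

We identify solutions with subsets of $[n]$, and write $d(S)=\sum_{i\in S}d_i$ and $g(z)=\hat c^tz-\hat c^t\hat x\ge0$. A solution $z$ *flips* $i$ if $z_i\ne\hat x_i$. A solution $x$ *beats* $\hat x$ if $reg(x,d)<reg(\hat x,d)$. Maximizing $c^t(x-z)$ coordinatewise gives

$$reg(x,d)=g(x)+\max_{z\in\mathcal X}\big(d(x\triangle z)-g(z)\big).\tag{1}$$

A maximizer is called a *worst-case alternative* for $x$.

For two solutions $x,y$, we use the following notation throughout:

$$D=\hat x\triangle y,\qquad A=D\cap(\hat x\triangle x),\qquad B=D\setminus A.$$

Thus both solutions flip $A$, and only $y$ flips $B$. We also set

$$F(z)=g(z)+d(\{i\in D: z_i=x_i\}),\qquad \delta(x,y,d)=\min_{z\in\mathcal X}F(z)-g(x)-g(y).$$

**Lemma 1.**

*(i) If $y$ is a worst-case alternative for $\hat x$, then $reg(\hat x,d)-reg(x,d)\le\delta(x,y,d)$.*

*(ii) If $d$ vanishes outside $D$, then $reg(\hat x,d)-reg(x,d)\ge\delta(x,y,d)$.*

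*Proof.* By (1), we have $reg(\hat x,d)\ge d(D)-g(y)$, with equality in case (i). We also have

$$reg(x,d)\ge g(x)+\max_z\big(d(D\cap(x\triangle z))-g(z)\big)=g(x)+d(D)-\min_zF(z),$$

with equality in case (ii). Subtracting proves both claims. ∎

Since $F(y)=g(y)+d(A)$ and $F(\hat x)=d(B)$, the inequality $\delta(x,y,d)>0$ implies

$$d(A)>g(x)\qquad\text{and}\qquad d(B)>g(x)+g(y).\tag{2}$$

Hence one uncertain coefficient is never enough to beat $\hat x$.

**Remark:** Without symmetry or bounds, the inverse problem has a simple answer for every $\mathcal X$. Let $\gamma=\min_{z\ne\hat x}g(z)$. Every $x\ne\hat x$ has regret at least $\gamma$, and a positive regret of $\hat x$ is at most $|\mathcal U|-\gamma$. So size $2\gamma+\varepsilon$ is necessary. A single one-sided interval of this length, favoring a second-best solution over $\hat x$, is sufficient.

### 2.2 Problems with Clique Constraints

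A *clique constraint* has the form $L(x)\le1$ or $L(x)=1$, where $L$ is a sum of literals $x_i$ and $1-x_i$. In this subsection, $\mathcal X$ is the set of binary solutions of a system of clique constraints. Examples are set partitioning, set packing, matching, stable set, vertex cover and closure problems.

We call an ordered pair $(a,b)$ of indices a *fork* if every feasible solution that flips $b$ also flips $a$, and both

$$\alpha_{ab}=\min\{g(z): z\in\mathcal X\text{ flips }a\text{ but not }b\},\qquad \beta_{ab}=\min\{g(z): z\in\mathcal X\text{ flips }b\}$$

are finite. The next proof splits a symmetric difference into two feasible parts. This idea is familiar from adjacency criteria for set partitioning and stable set polytopes [BP72, Chv75].

**Lemma 2.** *If $\delta(x,y,d)>0$, then $A\times B$ contains a fork $(a,b)$. It satisfies $\alpha_{ab}\le g(x)$ and $\beta_{ab}\le g(y)$.*

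*Proof.* For each $(a,b)\in A\times B$, the solution $x$ flips $a$ but not $b$, and $y$ flips both. This gives the two bounds. Suppose that no such pair is a fork. Then for each of them some feasible solution flips $b$ but not $a$.

Let $z^A=\hat x\triangle A$ and $z^B=\hat x\triangle B$. On any two coordinates, $z^B$ agrees with a feasible solution:

- If neither coordinate is in $B$, it agrees with $\hat x$.
- If neither is in $A$, it agrees with $y$.
- If one is in $A$ and one is in $B$, it agrees with the solution given by our assumption.

The same holds for $z^A$, with $A$ and $B$ exchanged and $x$ used in the last case.

It follows that neither $z^A$ nor $z^B$ makes two literals of one constraint true. So $L(z^A)\le1$ and $L(z^B)\le1$ for all constraints. Since $z^A+z^B=\hat x+y$, each equality constraint has $L(z^A)+L(z^B)=2$ and therefore holds for both vectors. Both are thus feasible.

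Now $z^B$ differs from $x$ on all of $D$. Hence $F(z^B)=g(z^B)=g(y)-g(z^A)\le g(y)$, which contradicts $\delta(x,y,d)>0$. ∎

**Theorem 3.** *Let $\mathcal X$ be defined by clique constraints, and let $r<R$ and $W\ge0$. The following are equivalent.*

*(I) There are $d\ge 0$ and $x\in\mathcal X$ with $|\mathcal U(d)|\le W$, $reg(\hat x,d)\ge R$ and $reg(x,d)\le r$.*

*(II) There is a fork $(a,b)$ with $R+\beta_{ab}\le W/2$ and $R/2+\alpha_{ab}\le r$.*

*Given such a fork, (I) holds with $d_a=R/2$, $d_b=R/2+\beta_{ab}$, and $d_i=0$ otherwise.*

*Proof.* Assume (I), and let $y$ be a worst-case alternative for $\hat x$. Lemma 1(i) gives $\delta(x,y,d)>0$. Let $(a,b)$ be the fork from Lemma 2. Then

$$R\le d(A)+d(B)-g(y)\le W/2-\beta_{ab}.$$

Taking $z=\hat x$ and $z=y$ in (1) gives $r\ge g(x)+d(A)$ and $r\ge g(x)+d(B)-g(y)$. Adding these yields $2r\ge2g(x)+R\ge2\alpha_{ab}+R$.

Now assume (II). From $R>r\ge R/2$ we get $R>0$, so the stated vector $d$ is nonnegative. Its uncertainty set has size at most $W$. Let $x$ attain $\alpha_{ab}$, and let $y$ attain $\beta_{ab}$. As $y$ flips both indices,

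$$reg(\hat x,d)\ge d_a+d_b-\beta_{ab}=R.$$

A feasible solution $z$ flips neither index, only $a$, or both. In these three cases, $d(x\triangle z)-g(z)$ is at most $d_a$, $0$ and $d_b-\beta_{ab}$, respectively. Hence $reg(x,d)\le\alpha_{ab}+R/2\le r$. ∎

Let $W_0=\min_{(a,b)}(4\alpha_{ab}+2\beta_{ab})$, where the minimum is over all forks and $\min\emptyset=\infty$.

**Corollary 4.** *We have $WC(\varepsilon)=W_0+4\varepsilon$. If this is finite, a minimizing fork gives an optimal set with the two deviations*

$$d_a=\alpha_{ab}+\varepsilon,\qquad d_b=\alpha_{ab}+\beta_{ab}+\varepsilon.$$

*It can be found by solving $O(n^2)$ nominal problems, each with at most two variables fixed.*

*Proof.* Put $r=R-\varepsilon$ in Theorem 3. Condition (II) becomes $R\ge2\alpha_{ab}+2\varepsilon$ and $W\ge2R+2\beta_{ab}$, and we minimize $W$. For each pair $(a,b)$, one restricted problem tests whether $b$ can be flipped without $a$. Two more give $\alpha_{ab}$ and $\beta_{ab}$. ∎

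The theorem also gives the exact version of the factor 2 from [KZ06] for given nominal costs and a given uncertainty size.

**Corollary 5.** *If $W\le W_0$, then $\hat x$ is regret optimal for all symmetric interval sets of size at most $W$. If $W>W_0$, then over these sets*

$$\max_d\Big(reg(\hat x,d)-\min_x reg(x,d)\Big)=\frac{W-W_0}{4},$$

$$\max_d\frac{reg(\hat x,d)}{\min_x reg(x,d)}=\max_{(a,b)}\frac{2(W-2\beta_{ab})}{W-2\beta_{ab}+4\alpha_{ab}}.$$

*The last maximum is over forks with $4\alpha_{ab}+2\beta_{ab}<W$, and $0/0$ is read as $1$.*

*Proof.* The first two claims restate Corollary 4. By Theorem 3, a fork allows the ratio $R/(R/2+\alpha_{ab})$, and no larger one, for each $R$ with $2\alpha_{ab}<R\le W/2-\beta_{ab}$. This ratio is nondecreasing in $R$. ∎

### 2.3 Set Partitioning Problems

Now let $\mathcal X=\{x\in\{0,1\}^n:\sum_{e\in S_v}x_e=1\ \forall v\in V\}$. Define $t_e=\min\{g(z):z\in\mathcal X,\ z_e=1\}$. Let $0\le\alpha_v\le\beta_v$ be the three smallest values of $t_e$ for $e\in S_v$, counted with multiplicity. We assign the value $0$ to the element used by $\hat x$, and take missing values to be $\infty$.

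**Theorem 6.** *For set partitioning problems,*

$$WC(\varepsilon)=4\varepsilon+\min_{v\in V}(4\alpha_v+2\beta_v).$$

*If this is finite, an optimal set is obtained from a minimizing $S_v$ by giving deviation $\alpha_v+\varepsilon$ to its nominal element and deviation $\alpha_v+\beta_v+\varepsilon$ to its third-best element.*

*Proof.* If $\beta_v<\infty$, the nominal element $a$ and the third-best element $b$ of $S_v$ form a fork with $\alpha_{ab}\le\alpha_v$ and $\beta_{ab}=\beta_v$. Hence $W_0\le\min_v(4\alpha_v+2\beta_v)$.

Conversely, let $(a,b)$ be any fork, and let $x$ and $y$ attain $\alpha_{ab}$ and $\beta_{ab}$. Then $a\in A$ and $b\in B$. The vector $\hat x\triangle B$ flips $b$ but not $a$, so it violates some constraint $v$.

In $S_v$, the solutions $\hat x$ and $y$ use different elements, since otherwise $S_v\cap D=\emptyset$. If $x$ used one of these two elements, both would lie in $A$ or both in $B$, and the constraint would hold. So the three solutions use three different elements of $S_v$. Let $e$ and $f$ be those of $x$ and $y$. Then

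$$4\alpha_{ab}+2\beta_{ab}\ge4t_e+2t_f\ge4\alpha_v+2\beta_v.$$

The two minima therefore agree. In particular, the fork constructed above from a minimizing $v$ has $\alpha_{ab}=\alpha_v$, and Corollary 4 applies. ∎

**Example 7.** Choose one of three items with nominal costs $5$, $6$ and $8$. Then $\alpha_v=1$, $\beta_v=3$ and $WC(\varepsilon)=10+4\varepsilon$. The optimal intervals are $[4-\varepsilon,6+\varepsilon]$, $\{6\}$ and $[4-\varepsilon,12+\varepsilon]$. The first item has regret $2+2\varepsilon$, and the second has regret $2+\varepsilon$.

**Application to the assignment problem.** Here $S_v$ is the set of edges at node $v$. Relabel an $N\times N$ instance so that $\hat x$ is the identity. In the complete digraph on $[N]$, give arc $(i,j)$ the length $\hat c_{ij}-\hat c_{ii}$.

An assignment $z$ corresponds to node-disjoint cycles of total length $g(z)$, and no cycle is negative. Hence $t_{ij}=\hat c_{ij}-\hat c_{ii}+\operatorname{dist}(j,i)$ for $i\ne j$. One all-pairs shortest path computation gives all these values.

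**Corollary 8.** *The symmetric worst-case inverse assignment problem can be solved in $O(N^3)$ time.*

**Application to the shortest path problem.** Consider an acyclic graph with $M$ arcs, each lying on an $s$–$t$ path. Number its $N$ nodes in topological order. For $v<N$, let $S_v$ contain the arcs $(i,j)$ with $i\le v<j$. An arc set is an $s$–$t$ path exactly if it meets each $S_v$ once, so Theorem 6 applies with

$$t_{ij}=\operatorname{dist}(s,i)+\hat c_{ij}+\operatorname{dist}(j,t)-\operatorname{dist}(s,t).$$

The distances take linear time. We then sweep through $v=1,\dots,N-1$, keeping $S_v$ in a search tree ordered by $t_e$.

**Corollary 9.** *The symmetric worst-case inverse shortest path problem on acyclic graphs can be solved in $O(M\log M)$ time.*

### 2.4 Computational Insight

Theorem 6 can be compared with Table 3 of [CG16a], which covers 2,500 random assignment instances with integer costs, $\varepsilon=1$ and bounds $d_i\le20$. All reported values are at most 28. Sets of that size have $d_i\le14$, so the bounds do not affect the optima. For a minimizing node, our formula reads

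$$WC=4+6\alpha_v+2(\beta_v-\alpha_v).$$

| $WC$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 |
|---|---|---|---|---|---|---|---|---|
| Frequency in [CG16a] | 569 | 633 | 139 | 662 | 270 | 43 | 116 | 38 |
| Smallest possible $\beta_v-\alpha_v$ | 0 | 1 | 2 | 0 | 1 | 2 | 0 | 1 |

The formula proves that only even values from 4 upward can occur. It also suggests the cause of the dips at 8 and 14: these are the only listed values that require $\beta_v-\alpha_v\ge2$ at the minimizing node. Finally, $WC<10$ forces $\alpha_v=0$. At least 1,341 of the 2,500 instances therefore have more than one nominal optimum.

## 3 Hard Inverse Problems

Both reductions in this section produce instances with a unique nominal optimum.

### 3.1 Spanning Trees

We call a cycle of a connected multigraph *non-separating* if deleting its edges leaves the graph connected.

**Lemma 10.** *Let $\hat x=T$ be a spanning tree of $G$, with $\hat c=0$ on $T$ and $\hat c=1$ elsewhere. If some tree beats $T$ under $d$, then the support of $d$ contains*

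*(a) a non-separating cycle that meets $T$, or*

*(b) an inclusion-minimal cut that is acyclic and not contained in $T$.*

*Conversely, if $G$ has $N$ nodes and contains such a cycle or cut, then $WC(\varepsilon)\le2N(2N+\varepsilon)$.*

*Proof.* Let $x$ beat $T$, and let $y$ be a worst-case alternative for $T$. Put $S=\{e\in D:d_e>0\}$, $P=S\setminus x$ and $Q=S\cap x$.

Suppose that $P$ is acyclic and $G-Q$ is connected. The set $P\cup(T\setminus Q)$ contains the forest $(P\setminus T)\cup(y\cap T)\subseteq y$. Extend $P$ to a maximal forest $z'$ of this set. Then $|z'|\ge|P\setminus T|+|y\cap T|$ and $z'\setminus T=P\setminus T$, so $|z'\cap T|\ge|y\cap T|$.

Extend $z'$ to a spanning tree $z$ of $G-Q$. It differs from $x$ on all of $S$, so $F(z)=g(z)\le g(y)$. This contradicts Lemma 1(i).

Hence $P$ contains a cycle or $Q$ contains a minimal cut. Such a cycle avoids the spanning tree $x$, and it meets $T$ because $D\setminus T\subseteq y$ is acyclic. Such a cut lies in $x$ and is thus acyclic. It also meets $y$, and $y\cap D$ is disjoint from $T$. This proves the first claim.

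For the converse, let $C$ be the cycle or cut. Choose a spanning tree $x$ that avoids $C$ in case (a) and contains $C$ in case (b). In both cases $C\setminus T$ is acyclic and $G-(C\cap T)$ is connected. So some spanning tree $y$ contains $C\setminus T$ and avoids $C\cap T$, which means $C\subseteq D$.

Set $d_e=2N+\varepsilon$ on $C$ and $d_e=0$ elsewhere. Every spanning tree agrees with $x$ on some edge of $C$, and $g(x)+g(y)\le2N$. Hence $\delta(x,y,d)\ge\varepsilon$. Since $|C|\le N$, Lemma 1(ii) gives the bound. ∎

We use the following result of Bernáth and Király [BK14, Theorem 6]: it is NP-complete to decide whether a connected simple graph contains a cycle and a spanning tree that are edge-disjoint. Equivalently, it is NP-complete to decide whether it has a non-separating cycle.

**Theorem 11.** *Fix $\varepsilon>0$. For the spanning tree problem on multigraphs with nominal costs in $\{0,1\}$, it is NP-hard to decide whether $WC(\varepsilon)$ is finite. On simple graphs with $N$ nodes and integer costs, it is NP-hard to approximate $WC(\varepsilon)$ within a factor of $2^N$.*

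*Proof.* Let $G'$ be a connected simple graph with a spanning tree $T_0$. Replace each edge $e=uv\notin T_0$ by a new node $w_e$, an edge $uw_e$, and two parallel edges $w_ev$. Call the result $G$. Let $T$ consist of $T_0$ and all edges $uw_e$, and use the costs of Lemma 10.

A cut that is not contained in $T$ contains a parallel pair, so (b) never occurs. The cycles of $G$ that meet $T$ are the cycles of $G'$, with one copy chosen from each parallel pair on the way. Deleting such a cycle leaves each affected $w_e$ attached to $v$ by the other copy. So the cycle is non-separating in $G$ exactly if it is non-separating in $G'$. Lemma 10 proves the first claim.

For the second claim, subdivide one edge of each parallel pair. One half keeps cost $1$. The other half, called *special*, gets cost $-L$ and is added to $T$. Here $L=\lceil2^NN(2N+\varepsilon)\rceil$, where $N$ is the new number of nodes. The graph is now simple, and contracting the special edges recovers $G$. Every tree $z$ that omits a special edge has $g(z)>L$.

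If $G'$ has a non-separating cycle, the construction of Lemma 10 still works, because the additional trees have $F(z)>L\ge 2N+\varepsilon$. Thus $WC(\varepsilon)\le2N(2N+\varepsilon)$.

Conversely, let $x$ beat $T$ under a set of size at most $2L$, and let $y$ be a worst-case alternative for $T$. By (2), both $x$ and $y$ contain all special edges. The inequality $\delta(x,y,d)>0$ then persists in $G$, where the minimum runs over fewer trees. Restricting $d$ to $D$ and applying Lemmas 1(ii) and 10 shows that $G'$ has a non-separating cycle. If it has none, then $WC(\varepsilon)>2L$, which gives the gap. ∎

**Remark:** Apply the first construction to a connected 4-regular graph of girth $k$. The complement of a spanning tree has more edges than the graph has nodes, so a non-separating cycle exists. By Lemma 10, $T$ can be beaten, but only with at least $k$ uncertain coefficients. Since $k$ can be arbitrarily large, no fixed number of coefficients suffices for spanning trees.

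### 3.2 Bounded Deviations

Corollary 4 remains valid under upper bounds on $d$ whenever its two deviations respect them. Otherwise the uncertainty may have to be spread over many coefficients, and the problem becomes hard. Our reduction builds on the standard encoding of satisfiability by paths with forbidden pairs [GMO76].

**Theorem 12.** *Fix $\varepsilon\in(0,1]$. For the assignment problem and for the shortest path problem on acyclic graphs, it is strongly NP-hard to decide whether there are $d\in[0,1]^n$ and $x\in\mathcal X$ with $reg(\hat x,d)\ge reg(x,d)+\varepsilon$.*

*Proof.* We treat both problems together. The *elements* of an $s$–$t$ path are its arcs if $\eta=0$, and its arcs and inner nodes if $\eta=1$.

The case $\eta=0$ is the path problem, and the case $\eta=1$ is a bipartite perfect matching problem. To see the latter, replace each arc $(u,v)$ by an edge $u^+v^-$, and add an edge $v^+v^-$ of cost zero for each inner node $v$. In an acyclic graph, paths correspond bijectively to perfect matchings. The edge $v^+v^-$ is used exactly if the path avoids $v$, so symmetric differences are preserved.

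*Construction.* Take a 3-SAT formula, and put ten unused variables at the start of its variable list. Build a chain of $k$ layers from $s$ to $t$, first one per variable and then one per clause. Consecutive layers share a junction node. Each layer consists of parallel *options*, which are two-arc paths whose middle node is labeled by a literal. A variable layer has one option for each of its two literals, and a clause layer has one for each of its three.

Let $H=(2+\eta)k$. We make three additions, and all other costs are zero.

1. Replace the junction between the variable layers and the clause layers by a *bridge*, a path of $H$ arcs. One of its arcs costs $(H-1)/2$.
2. Add a *shortcut* arc from each variable node labeled $\ell$ to each clause node labeled $\neg\ell$. If it leads from layer $i$ to layer $j$, put $m=(i-1)+(k-j)\ge10$ and give it cost $2m+2\eta$.
3. Add an arc $e_0=(s,t)$. This arc is the unique nominal solution $\hat x$.

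Every other path is either *full*, meaning that it uses the bridge, or uses exactly one shortcut. A full path has $H$ option elements. A shortcut path passes $m$ complete options, $m$ junctions and two half options. It therefore has $h=(2+\eta)m+2+2\eta$ option elements.

Let $x,y$ be full paths with no common option, and let $d=1$ on $D$. Then $B$ consists of the $H$ option elements of $y$, and $g(x)+g(y)=H-1$. We have $F(\hat x)=H$, and the bridge gives $F(z)\ge H$ for every full path $z$.

Within $D$, a shortcut path $z$ agrees with $x$ on $e_0$, on its $\eta m$ junction elements, and on $B\setminus z$. Hence

$$F(z)=(2m+2\eta)+1+\eta m+H-|z\cap B|=H-1+(h-|z\cap B|).\tag{3}$$

The last bracket is a nonnegative integer. It vanishes for some $z$ exactly if $y$ visits both ends of a shortcut.

*Satisfiable formulas.* Let $y$ choose a true literal in every layer, and let $x$ choose a different option in every layer. Set $d=1$ on $D$ and $d=0$ elsewhere. By (3), $\delta(x,y,d)\ge1$, and Lemma 1(ii) gives the required margin.

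*The converse.* Suppose that $x$ beats $\hat x$ for some $d\in[0,1]^n$, and let $y$ be a worst-case alternative for $\hat x$. As $\delta$ is nondecreasing in $d$, we have $\delta(x,y,\mathbf 1)>0$. We now use $d=\mathbf 1$. By (2), neither $x$ nor $y$ equals $\hat x$.

*Case 1: $x$ is a shortcut path with parameter $m$.* Obtain $z$ from $y$ by changing the option in each layer where $x$ and $y$ use the same complete option. Then $g(z)=g(y)$.

Within $D$, the paths $z$ and $x$ can agree only on $e_0$, on the junctions and the shortcut of $x$, and on half options of $x$ or $y$. These are at most $1+m+1+8\le2m\le g(x)$ elements. So $F(z)\le g(y)+g(x)$, a contradiction.

*Case 2: $x$ is full and $y$ is a shortcut path with parameter $m$.* All junctions of $y$ lie on $x$, so $|B|\le h+1=g(y)+\eta m+3$. Since $m\le k$ and $k\ge10$, we have $\eta m+3\le(H-1)/2=g(x)$. This contradicts (2).

*Case 3: both paths are full.* By (2), $|B|>H-1$, so they share no option. By (3), $y$ does not visit both ends of any shortcut. Its choices in the variable layers thus make the chosen literal of every clause true, and the formula is satisfiable.

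Finally, complete the bipartite graph by edges of cost $n$, where $n\ge H$ is the total number of edges after completion. A matching that uses a new edge has $g\ge n$. By (2) it cannot be $x$ or $y$, and as $z$ it satisfies $F(z)\ge H$. The argument is therefore unchanged. All costs are half-integral and polynomially bounded. ∎

In particular, the inverse problem becomes NP-hard if size is measured by the longest interval instead of the total length.

## 4 Conclusion and Further Research

For problems with clique constraints, the smallest symmetric uncertainty set under which the midpoint solution loses regret optimality needs only two uncertain coefficients. For assignments and acyclic shortest paths, this replaces a mixed-integer program by a formula in standard sensitivity data. The same two-coefficient sets give the worst additive and relative error of the midpoint solution at each uncertainty size. The problem is NP-hard for spanning trees, and also for assignments and paths with bounded deviations.

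Our results do not cover shortest paths in graphs with cycles, or minimum cuts with uncertain edge costs. It would also be useful to characterize all feasible sets for which two coefficients suffice. For bounded deviations, it remains open whether the smallest common bound that allows $\hat x$ to be beaten can be approximated within a constant factor.
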